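# Data-Driven Distributed Output Synchronization of Physically Coupled Linear Agents: Exact Conditions for Noise-Free Data and Their Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output synchronization of heterogeneous discrete-time linear agents that may be physically coupled along the edges of a directed communication graph. Their matrices, including the coupling gains, are known only through noise-free input/state/output data, on which no rank condition is imposed. The reference comes from a known observable exosystem with no eigenvalue in the open unit disc. We give necessary and sufficient conditions for one distributed linear time-invariant (LTI) protocol to synchronize every network consistent with the data. For uncoupled agents without output feedback, they reduce to the conditions of Fattore and Valcher. In general they involve an ordering of the agents. They can be checked in polynomial time if outputs are not fed back, or if each strongly connected component contains at most one agent that the data fail to identify. With two such agents per component, solvability is NP-complete, even for constant references.

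## I. Introduction

The regulator equations and the internal model principle [1] explain when a known linear plant can track a reference generated by an exosystem. This theory was extended to interconnected plants by Davison [2], and to agents sharing a distributed observer by Su and Huang [3].

When the model is replaced by data, a controller must work for every system that could have produced them. This is the informativity viewpoint of [4], applied to regulation in [5] and to output synchronization in [6]. Our starting point is the theorem of Fattore and Valcher [7, Theorem 9]; see also the journal version [8]. It concerns uncoupled agents, an exosystem with simple eigenvalues on the unit circle, and an observer-based state feedback. It states that synchronization is possible exactly when the data of each agent pass a stabilizability test and solve a set of regulator equations. Data-driven internal-model designs appear in [9], in [10] for noisy data and uncoupled agents, and in [11] for input/output data.

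Agents that act on each other physically cannot be tested one at a time. For such networks, [12], [13] use matrix inequalities to design stabilizing or $H_\infty$ controllers, and [14] develops predictive control from persistently exciting data. To our knowledge, no necessary and sufficient condition for their synchronization from arbitrary noise-free data is available.

Our contributions are as follows.

- Theorem 4 gives such a condition. It allows unknown coupling gains and exosystems with repeated or unstable eigenvalues. It covers all LTI protocols with one exchange per time step. Corollary 5 recovers the conditions of [7].
- Theorem 6 shows that the condition is decidable in polynomial time with at most one unidentified agent per strongly connected component, and NP-complete with two. Without output feedback it is decidable in polynomial time on every graph.
- Example 8 shows that, unlike the conditions of [7], solvability cannot be checked separately at each exosystem eigenvalue.

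Several ingredients are known. Section III adapts the system level parametrization of Wang, Matni and Doyle [15]. The insensitivity of acyclic interconnections to their gains is classical [16], and internal models tailored to restricted perturbations are studied in [17]. Other control design problems were proved NP-hard in [18], as was informativity for controllability under structural priors in [19].

**Notation.** We write $\mathrm{col}$ for vertical stacking, $M^\dagger$ for the Moore–Penrose inverse and $\sigma$ for the forward shift. The variable $\zeta=z^{-1}$ also denotes the unit delay, and $\zeta^\infty=0$. The ring $\mathcal S$ consists of the proper real rational functions of $z$ with all poles in $|z|<1$. Membership of a matrix is understood entrywise. For a polynomial $\nu$, the relation $\nu\mid f$ means that $f$ vanishes at every root of $\nu$ with at least the same multiplicity.

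## II. Output Synchronization of Coupled Agents: Problem Statement

The reference $y_0(t)\in\mathbb R^p$ is generated by
$$x_0(t+1)=Sx_0(t),\qquad y_0(t)=Rx_0(t).$$
Let $\mu$ be the minimal polynomial of $S$.

**Assumption 1.** Every root of $\mu$ has modulus at least one, and $(R,S)$ is observable.

The $N$ agents are the nodes of a digraph $\mathcal G$. Those with direct access to $y_0$ are *leaders*, and the others are *followers*. The set $\mathcal N_i$ consists of $i$ and its in-neighbors. Let $d_{ij}$ be the length of a shortest path from $j$ to $i$, with $d_{jj}=0$ and $d_{ij}=\infty$ if there is no path.

**Assumption 2.** Every agent can be reached from a leader.

Agent $i$ has state $x_i\in\mathbb R^{n_i}$, input $u_i$, output $y_i\in\mathbb R^p$ and tracking error $e_i=y_i-y_0$. It obeys
$$
\begin{bmatrix}x_i(t+1)\\ y_i(t)\end{bmatrix}=\Theta_iw_i(t),\qquad
w_i=\mathrm{col}(x_i,u_i,v_i,y_0),\qquad
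v_i=\sum_{k\in\mathcal N_i\setminus\{i\}}J_{ik}x_k. \tag{1}
$$
For followers, the block corresponding to $y_0$ is omitted here and below. The matrices $J_{ik}$ specify which neighboring signals may act on agent $i$, for instance all neighboring states. The coupling gains are part of $\Theta_i$. Deleting $v_i$ gives the model of [7].

**Assumption 3.** The graph and the matrices $S,R,J_{ik}$ are known. The matrix $\Theta_i$ is unknown, but data satisfying $Z_i=\Theta_iW_i$ are available, where
$$W_i=\mathrm{col}(X_i^p,U_i^p,V_i^p,Y_0^p),\qquad Z_i=\mathrm{col}(X_i^f,Y_i^p).$$

The columns of $W_i$ and $Z_i$ are samples of $w_i(t)$ and $\mathrm{col}(x_i(t+1),y_i(t))$. They may come from one experiment or from several, which may differ between agents. Any network (1) satisfying these data equations is called *consistent*. Agent $i$ is *identified* if $W_i$ has full row rank.

A *protocol* gives each agent a finite-dimensional controller state $\xi_i$, subject to two rules.

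- The input $u_i(t)$ is a fixed linear function of $(x_k(t),\xi_k(t))_{k\in\mathcal N_i}$, and also of $y_0(t)$ if $\mathcal N_i$ contains a leader.
- The next state $\xi_i(t+1)$ is a fixed linear function of the same signals and of $y_i(t)$.

The protocol is *without output feedback* if it does not use $y_1,\dots,y_N$. The protocols of [7] are of this kind. The offline design may use the data of all agents.

**Problem 1.** Find one protocol such that, for every consistent network:

1. the closed loop with $x_0=0$ is asymptotically stable;
2. $e_i(t)\to0$ for all $i$ and all initial conditions.

## III. Problem Solution: Model-Based Approach

Fix a *nominal* network $(\hat\Theta_i)$, and add an auxiliary input $a_i\in\mathbb R^{n_i+p}$ to each agent:
$$\mathrm{col}(x_i(t+1),y_i(t))=\hat\Theta_iw_i(t)+a_i(t). \tag{2}$$
These inputs will later represent model errors. We first determine which closed-loop behaviors a protocol can produce.

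### A. Steady states and responses

A steady state $x_i=\Pi_ix_0$, $u_i=\Gamma_ix_0$ with $a=0$ and $e=0$ corresponds to a solution of the regulator equations
$$
\hat\Theta_i\Lambda_i=\begin{bmatrix}\Pi_iS\\R\end{bmatrix},\qquad
\Lambda_i\doteq\mathrm{col}\Big(\Pi_i,\Gamma_i,\sum_kJ_{ik}\Pi_k,R\Big),\qquad i=1,\dots,N. \tag{3}
$$

A *response of agent $j$* is a family of matrices $(\mathbf x_{ij},\mathbf u_{ij},\mathbf e_{ij})_{i=1}^N$ over $\mathcal S$, each with $n_j+p$ columns, such that
$$\mathbf x_{ij}\in\zeta^{d_{ij}+1}\mathcal S,\qquad \mathbf u_{ij}\in\zeta^{\max(d_{ij},1)}\mathcal S, \tag{4}$$
$$
\begin{bmatrix}z\mathbf x_{ij}\\ \mathbf e_{ij}\end{bmatrix}=\hat\Theta_i\mathbf w_{ij}+\delta_{ij}I,\qquad
\mathbf w_{ij}\doteq\mathrm{col}\Big(\mathbf x_{ij},\mathbf u_{ij},\sum_kJ_{ik}\mathbf x_{kj},0\Big). \tag{5}
$$
Here $\delta_{ij}$ is the Kronecker symbol. Since $d_{kj}+1\ge\max(d_{ij},1)$ for $k\in\mathcal N_i$, we have
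$$\mathbf w_{ij}\in\zeta^{\max(d_{ij},1)}\mathcal S. \tag{6}$$

### B. Model-based solution

**Proposition 1.** Let Assumptions 1 and 2 hold.

a) If a protocol stabilizes (2), its transfer matrices from $a_j$ to $(x_i,u_i,e_i)_{i=1}^N$ form a response of agent $j$.

b) Given a response of each agent and a solution of (3), some protocol stabilizes (2) and has these responses and this steady state.

*Proof.* a) With $x_0=0$, the next value of $(x_i,\xi_i)$ depends only on $a_i$ and on $(x_k,\xi_k)$, $k\in\mathcal N_i$. Hence $a_j$ needs at least $d_{ij}+1$ steps to reach $(x_i,\xi_i)$, and at least $\max(d_{ij},1)$ steps to reach $u_i$. This is (4), and (5) is the transform of (2).

b) Suppose first that $x_0=0$. Agent $i$ keeps a register $m_i\in\mathbb R^{n_i+p}$ and defines
$$\hat a_i(t)=\mathrm{col}(x_i(t),0)-m_i(t).$$
Its out-neighbors can compute this signal at time $t$. Shift registers along shortest paths therefore make $\hat a_j(t+1-\max(d_{ij},1))$ available to agent $i$ at time $t$. By (6), agent $i$ can use stable causal filters to compute
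$$\hat w_i=\sum_j(z\mathbf w_{ij})\,\hat a_j .$$
It applies the input block of $\hat w_i(t)$ as $u_i(t)$, and updates
$$m_i(t+1)=\hat\Theta_i\hat w_i(t)-\mathrm{col}(0,y_i(t)).$$

Write $\simeq$ for equality up to a term that depends linearly on the initial state alone and decays exponentially. Write $*$ for causal convolution. Then $\hat w_i\simeq\sum_j(z\mathbf w_{ij})*\hat a_j$. The definition of $\hat a_i$ gives
$$x_i(t+1)=[I\ \ 0]\big(\hat a_i(t+1)+\hat\Theta_i\hat w_i(t)\big).$$
By the first block row of (5), it follows that $x_i\simeq\sum_j(z\mathbf x_{ij})*\hat a_j$. Thus $w_i\simeq\hat w_i$, and
$$\hat a_i(t+1)=\hat\Theta_i\big(w_i(t)-\hat w_i(t)\big)+a_i(t)\simeq a_i(t).$$
For $a=0$, all plant and controller states therefore tend to zero. For zero initial state, $w_i=\sum_j\mathbf w_{ij}*a_j$, as required.

For general $x_0$, choose $L$ with $S+LR$ nilpotent, and a spanning forest rooted at the leaders. Add the observers
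$$\eta_i(t+1)=S\eta_i(t)+L\big(R\eta_i(t)-\hat y_i(t)\big),$$
where $\hat y_i=y_0$ for a leader and $\hat y_i=R\eta_k$ for a follower with parent $k$. The errors $\eta_i-x_0$ form an autonomous nilpotent cascade, so they vanish in finite time.

In the construction above, replace $x_i,u_i,y_i$ by $x_i-\Pi_i\eta_i$, $u_i-\Gamma_i\eta_i$, $y_i-R\eta_i$. Once all $\eta_i$ equal $x_0$, equation (3) shows that these deviations obey (2) with $y_0=0$. The previous analysis then gives all the claims. ∎

## IV. Data-Driven Approach

From now on Assumptions 1–3 hold, and
$$\hat\Theta_i=Z_iW_i^\dagger,\qquad P_i=I-W_iW_i^\dagger .$$
The consistent networks are exactly those with $\Theta_i=\hat\Theta_i+\Omega_iP_i$, where the real matrices $\Omega_i$ are arbitrary. They are obtained from (2) by setting
$$a_i=\Omega_is_i,\qquad s_i\doteq P_iw_i. \tag{7}$$
The signal $s_i$ is the component of $w_i$ that the experiment did not explore. For a response, put $\mathbf s_{ij}=P_i\mathbf w_{ij}$.

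### A. Stabilization of all consistent networks

**Proposition 2.** A protocol stabilizes every consistent network iff it stabilizes the nominal one and there is a linear order $\prec$ on the agents such that
$$\mathbf s_{ij}=0\quad\text{unless } j\prec i. \tag{8}$$

*Proof.* Nominal stability is necessary, so assume it. Let $\Omega=\mathrm{diag}(\Omega_i)$ and $\mathbf s=[\mathbf s_{ij}]$. By (7), the closed-loop characteristic polynomials satisfy
$$\chi_\Omega(z)=\chi_0(z)\det\big(I-\mathbf s(z)\Omega\big).$$
Under (8), $\mathbf s\Omega$ is strictly block triangular, so $\chi_\Omega=\chi_0$.

If no order satisfies (8), the digraph with an edge $j\to i$ whenever $\mathbf s_{ij}\ne0$ contains a cycle, possibly a loop. Take a shortest cycle, of length $k$. Its vertices are joined by no other edges.

For each edge $j\to i$ of the cycle, choose coordinate vectors $\alpha_j,\beta_i$ with $\beta_i^\top\mathbf s_{ij}\alpha_j\ne0$. Let $f\neq0$ be the product of these $k$ functions. Set $\Omega_i=\tau\alpha_i\beta_i^\top$ on the cycle and $\Omega_i=0$ elsewhere. Then $\chi_\Omega=\chi_0(1-\tau^kf)$, whose coefficients are unbounded as $\tau\to\infty$. Monic Schur polynomials of a fixed degree have bounded coefficients, so some consistent network is not stabilized. ∎

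### B. Tracking for all consistent networks

The steady state may differ between consistent networks. We keep track of it through one polynomial per agent, which records the exosystem modes present in $s_i$.

**Proposition 3.** Let a protocol stabilize every consistent network, and let $x_i=\Pi_ix_0$, $u_i=\Gamma_ix_0$ be its nominal steady state. It solves Problem 1 iff (3) holds and there are monic real divisors $\mu_1,\dots,\mu_N$ of $\mu$ such that, for all $i,j$,
$$\mu_j\mid\mathbf e_{ij},\qquad \mu_j\mid\mu_i\mathbf s_{ij}, \tag{9}$$
$$P_i\Lambda_i\,\mu_i(S)=0. \tag{10}$$

*Proof.* Let $\mathbb E$ be the space of real sequences annihilated by $\mu(\sigma)$. Every $f\in\mathcal S$ defines an operator $f(\sigma)$ on $\mathbb E$, because its denominator is coprime to $\mu$.

For each $\Omega$ and $x_0(0)$, the stable closed loop has a unique trajectory with entries in $\mathbb E$, and it attracts all others. By Assumption 1, a sequence in $\mathbb E$ that tends to zero is zero. So tracking means that $e=0$ on all these trajectories.

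Take an order satisfying (8). Viewing each such trajectory as the nominal steady state under the inputs (7), we get
$$
s_i=P_i\Lambda_ix_0+\sum_{j\prec i}\mathbf s_{ij}(\sigma)\Omega_js_j,\qquad
e_i=e_i^0+\sum_j\mathbf e_{ij}(\sigma)\Omega_js_j. \tag{11}
$$
The nominal errors $e_i^0$ vanish for all $x_0(0)$ iff (3) holds.

*Sufficiency.* By (10) and the second relation in (9), induction along $\prec$ gives $\mu_i(\sigma)s_i=0$ for every $i$. The first relation in (9) then gives $e_i=0$.

*Necessity.* Taking $\Omega=0$ gives (3). Let $\mu_j$ be the monic generator of the ideal of polynomials that annihilate $s_j$ for all $\Omega$ and all $x_0(0)$. It divides $\mu$, and $\Omega=0$ gives (10).

Fix $j$. By (11), $s_j$ depends only on $x_0(0)$ and on the $\Omega_k$ with $k\prec j$. Choose these arbitrarily, and set $\Omega_k=0$ for $k\succ j$. Changing $\Omega_j$ from $0$ to $\alpha\beta^\top$ changes $e_i$ and $s_i$ by
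$$\mathbf e_{ij}(\sigma)\alpha\,\beta^\top s_j\qquad\text{and}\qquad\mathbf s_{ij}(\sigma)\alpha\,\beta^\top s_j .$$
The first difference is zero, and the second is annihilated by $\mu_i(\sigma)$. Let $\alpha,\beta$ range over the coordinate vectors. Then each entry of $\mathbf e_{ij}$ and of $\mu_i\mathbf s_{ij}$ annihilates every possible $s_j$. The definition of $\mu_j$ yields (9). ∎

### C. Data-driven solution

**Theorem 4.** Under Assumptions 1–3, Problem 1 is solvable iff there are a linear order $\prec$ on the agents and monic real divisors $\mu_1,\dots,\mu_N$ of $\mu$ such that:

i) each agent $j$ has a response with
$$\mathbf s_{ij}=0\ \ (i\preceq j),\qquad \mu_j\mid\mu_i\mathbf s_{ij}\ \ (i\succ j),\qquad \mu_j\mid\mathbf e_{ij}\ \ (\text{all } i);$$

ii) there are matrices $\Pi_i,\Gamma_i$ such that, for all $i$,
$$Z_iW_i^\dagger\Lambda_i=\begin{bmatrix}\Pi_iS\\R\end{bmatrix},\qquad \mathrm{im}\big(\Lambda_i\mu_i(S)\big)\subseteq\mathrm{im}\,W_i .$$

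In that case the protocol constructed in Proposition 1 is a solution.

*Proof.* A solution of Problem 1 provides responses by Proposition 1a), an order by Proposition 2, and divisors by Proposition 3. These satisfy i) and ii).

Conversely, realize the responses in i) and the steady state in ii) by Proposition 1b). Proposition 2 gives stability for every consistent network, and Proposition 3 gives tracking. ∎

Both conditions are finite tests on the data. Condition ii) is a system of linear equations. For i), let $\tilde\nu=z^{-\deg\nu}\nu(z)$, which is a polynomial in $\zeta$, and write
$$
\mathbf x_{ij}=\zeta^{d_{ij}+1}F_i^x,\quad
\mathbf u_{ij}=\zeta^{\max(d_{ij},1)}F_i^u,\quad
\mathbf e_{ij}=\tilde\mu_jF_i^e,\quad
\tilde\mu_i\mathbf s_{ij}=\tilde\mu_jF_i^s\ \ (i\succ j).
$$
Together with (5) and $\mathbf s_{ij}=0$ for $i\preceq j$, this is a linear system
$$M_j(\zeta)F=B_j. \tag{12}$$
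Here $M_j$ is polynomial and $B_j$ is constant. The stacked unknown $F$ must be rational with no pole in $|\zeta|\le1$. By Lemma 9 in the Appendix, deciding this takes one rank comparison and one stability test on a scalar polynomial.

**Corollary 5.** Problem 1 is solvable without output feedback iff i) and ii) hold for some order with $\mu_1=\dots=\mu_N=1$. For uncoupled agents, these are the conditions of [7, Theorem 9].

*Proof.* Without output feedback, the last $p$ entries of $a_j$ affect only $y_j$. The last $p$ columns of $\mathbf e_{jj}$ then equal $I$, so (9) forces $\mu_j=1$. Conversely, if all $\mu_j=1$, we may set the last $p$ columns of all $\mathbf x_{ij},\mathbf u_{ij}$ to zero. The protocol of Proposition 1 then does not need the outputs.

Now suppose that there is no coupling. Condition ii) says that $\Lambda_i=W_iQ_i$ for some $Q_i$ with
$$X_i^fQ_i=X_i^pQ_iS,\qquad Y_i^pQ_i=R,\qquad Y_0^pQ_i=R,$$
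the last equation being present for leaders only. These are the regulator equations of [7]. The remaining conditions there are equivalent to the existence of $G_j$ with $X_j^pG_j=I$, $Y_0^pG_j=0$ and $X_j^fG_j$ Schur.

Such a $G_j$ gives i) for any order. Take $\mathbf x_{jj}=(zI-X_j^fG_j)^{-1}[I\ \ 0]$, $\mathbf u_{jj}=U_j^pG_j\mathbf x_{jj}$, and zero components for $i\ne j$.

Conversely, i) gives $\mathbf w_{jj}=W_jKg$ with $g\in\zeta\mathcal S$, where the columns of $K$ form a basis of $\ker Y_0^p$, and $K=I$ for followers. With $X=X_j^pK$ and $X^+=X_j^fK$, equation (5) gives $(zX-X^+)g=[I\ \ 0]$. Hence $zX-X^+$ has full row rank for $|z|\ge1$, and letting $z\to\infty$ shows that $X$ does too. Let $X^\perp$ be a basis matrix of $\ker X$. By the Hautus test, $X^+(X^\dagger+X^\perp H)$ is Schur for some $H$. Take $G_j=K(X^\dagger+X^\perp H)$. ∎

### D. Complexity of the conditions

In this subsection all given matrices are rational, and time is measured in their bit size. Let $k_1,\dots,k_c$ be the numbers of unidentified agents in the strongly connected components of $\mathcal G$.

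**Theorem 6.** Under Assumptions 1–3:

a) Solvability without output feedback is decidable in polynomial time.

b) Solvability of Problem 1 is decidable in time $k_1!\cdots k_c!$ times a polynomial. The time is polynomial if all $k_h\le1$, in particular if $\mathcal G$ is acyclic.

c) Solvability of Problem 1 is NP-complete. This holds both for complete graphs and for graphs with all $k_h\le2$, even under the following simultaneous restrictions:

- $S=R=1$;
- the data form one trajectory of the whole network;
- every consistent network is open-loop stable, with a DC gain of full row rank.

*Proof.* a) Set all $\mu_i=1$. Condition ii) does not involve the order. Condition i) for $j$ depends only on the set of successors of $j$, and remains true when that set grows.

Start from $\mathcal A=\emptyset$. Repeatedly find some $j\notin\mathcal A$ that satisfies i) with successor set $\mathcal A$, and place it in front of $\mathcal A$. If a valid order exists, its last element outside $\mathcal A$ always qualifies. So the procedure places all agents iff a valid order exists. It uses at most $N^2$ tests (12), each polynomial by Lemma 9.

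b) Suppose that i) and ii) hold. If $\mathbf s_{ij}\ne0$, then $i$ is unidentified, $j\prec i$, and $i$ is reachable from $j$. Move all identified agents to the front, in a fixed order. Sort the others by a fixed topological order of the components, keeping their relative order within each component. The same responses still satisfy (8) and (9). Hence only $k_1!\cdots k_c!$ orders need to be examined, and Lemma 10 tests each in polynomial time.

c) By Lemma 10, an order is a certificate, so the problem is in NP. For hardness we reduce from 3-SAT.

*The network.* Given a formula, call *links* all literals $\ell$ of its variables and all pairs $(C,\ell)$ with $\ell$ in the clause $C$. Each link $k$ has two scalar inputs $b_k,c_k$, and we put
$$r_k=\zeta\big(b_k-(1-\zeta)c_k\big).$$
These inputs belong to three kinds of leaders:

- one agent owns all the $c_k$;
- each variable has an agent that owns $b_\ell$ and $b_{\bar\ell}$, where $\ell,\bar\ell$ are its two literals;
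- each clause $C$ has an agent that owns the $b_{C,\ell}$, and whose output is their sum.

Agents of the first two kinds have one extra input, which is also their output. The state of each leader stores the last three values of its inputs. Leaders have no coupling signal, and their true gain from $y_0$ is zero.

Each literal $\ell$ has a follower with true dynamics $x_\ell(t+1)=u_\ell(t)$, $y_\ell=\zeta b_\ell$. Its coupling signal is
$$v_\ell=\mathrm{col}(\zeta b_\ell,q_\ell),\qquad q_\ell=\mathrm{col}\big((1-\zeta)r_{\bar\ell},\ (r_{C,\ell})_{C\ni\ell}\big),$$
which is a known linear function of the leaders' states.

Let $\mathcal G$ be any graph containing the coupling edges and an edge from each follower to the agent of its variable. The complete graph qualifies. In the smallest such graph, each strongly connected component contains at most two followers.

*The data.* Start from rest with $y_0=1$ and record one idle sample. Then apply unit pulses, five steps apart, to each $c_k$, each extra input and each $u_\ell$. Throughout, set $b_k=(1-\zeta)c_k$, so that all $r_k$ vanish.

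During each pulse, at most one input of any leader is active. Its windows of length four span $\mathbb R^4$, because they contain a triangular basis. Together with the idle sample, this identifies every leader. For follower $\ell$, the data rows of $x_\ell,u_\ell,\zeta b_\ell$ are independent, and those of $q_\ell$ vanish. The consistent followers are therefore
$$x_\ell(t+1)=u_\ell(t)+\theta_\ell^\top q_\ell(t),\qquad y_\ell=\zeta b_\ell+\omega_\ell^\top q_\ell,$$
with $\theta_\ell,\omega_\ell$ arbitrary, and $s_\ell$ equals $q_\ell$ padded with zeros. The construction has polynomial size.

Every consistent network has a nilpotent state matrix. In a constant steady state $r_k=b_k$, so $q_\ell$ depends only on the clause inputs. The leaders' outputs can be assigned freely, and then each $y_\ell$ can be assigned through $b_\ell$. Thus the DC gain has full row rank.

*Satisfiability implies solvability.* Fix a satisfying assignment and choose one true literal in each clause. Set $b_{C,\ell}=y_0$ for the chosen literal and $b_{C,\ell}=0$ for the others. Set the extra inputs to $y_0$, and all $c_k,u_\ell$ to zero. Finally, set
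$$
b_\ell(t)=\begin{cases}y_0(t),&\ell\text{ false},\\ y_0(t)-y_\ell(t-1)+b_\ell(t-2),&\ell\text{ true}.\end{cases}
$$
This is a protocol, with $y_\ell(t-1)$ stored in $\xi_\ell(t)$.

If $\ell$ is true, $q_\ell$ is driven only by constant inputs and becomes constant. After the initial step, $b_\ell(t)=y_0-\omega_\ell^\top q_\ell(t-1)$. So $b_\ell$ becomes constant and $y_\ell$ reaches $y_0$.

If $\ell$ is false, then $b_{\bar\ell}$ becomes constant and all $b_{C,\ell}$ are zero. So $q_\ell$ reaches zero and $y_\ell$ reaches $y_0$.

The leaders track by construction. For $y_0=0$, all states reach zero in finite time.

*Solvability implies satisfiability.* Apply Theorem 4. Each $\mu_\ell$ is $1$ or $z-1$. Call $\ell$ *marked* if $\mu_\ell=z-1$.

In the steady state of ii) with $x_0=1$, every clause satisfies $\sum_{\ell\in C}b_{C,\ell}=1$. So some $r_{C,\ell}=b_{C,\ell}$ is nonzero. Then $P_\ell\Lambda_\ell\ne0$, and $\ell$ is marked. Every clause therefore contains a marked literal.

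Let $\ell$ be marked, and use bold letters for the signals in its response. Since $\mathbf e_{\ell\ell}=\zeta\mathbf b_\ell+[0\ \ 1]$ vanishes at $z=1$, we have $\mathbf r_\ell(1)=\mathbf b_\ell(1)\ne0$. Hence $(1-\zeta)\mathbf r_\ell$ is not identically zero. It is a row of $\mathbf s_{\bar\ell\ell}$, so $\ell\prec\bar\ell$. Two complementary literals thus cannot both be marked, and the marked literals extend to a satisfying assignment. ∎

**Example 7 (a ring with no identified agent).** Consider a directed ring of $N\ge2$ scalar agents, with true dynamics
$$x_i(t+1)=2x_i(t)+u_i(t)+v_i(t),\qquad y_i=x_i.$$
Here $v_1=x_N$, $v_i=x_{i-1}$ for $i\ge2$, and agent 1 is the only leader. Separate experiments give
$$
W_1=\begin{bmatrix}1&2&5\\0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad
W_i=\begin{bmatrix}1&2\\0&1\\0&0\end{bmatrix}\quad(i\ge2).
$$
The data say nothing about the gains from $y_0$ or about the followers' coupling gains.

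For any exosystem satisfying Assumption 1 with $p=1$, take $1\prec\dots\prec N$ and $\mu_i=\mu$. Define
$$\mathbf x_{jj}=\big[\zeta\tilde\mu\ \ \ -(1-\tilde\mu)^2\big],\qquad \mathbf u_{jj}=(z-2)\mathbf x_{jj}-[1\ \ 0],\qquad \mathbf u_{1N}=-\mathbf x_{NN},$$
with all other state and input components zero. Then $\mathbf e_{jj}=\tilde\mu\,[\zeta\ \ \ 2-\tilde\mu]$, and i) holds. Condition ii) holds with $\Pi_i=R$, $\Gamma_1=R(S-3I)$ and $\Gamma_i=R(S-2I)$ for $i\ge2$.

Problem 1 is therefore solvable. Output feedback is necessary, because $P_1\Lambda_1\ne0$. If the third sample of agent 1 is removed, (8) forces a cyclic order, and even stabilization becomes impossible.

**Example 8 (two modes that cannot be tracked together).** Take the complete graph on three agents. Agent 1 is an identified leader with inputs $b_1,b_2,b_3$ and output $b_1$. Its state stores three past values of each input.

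Agents $i=2,3$ are followers as in the proof of Theorem 6. Their outputs are $y_i=\zeta b_i+\omega_i^\top q_i$, where the unexplored signals are now
$$q_2=\zeta\,\mathrm{col}\big((1-\zeta^2)b_3,\ (1+\zeta)b_1\big),\qquad q_3=\zeta\,\mathrm{col}\big((1-\zeta^2)b_2,\ (1-\zeta)b_1\big).$$

With $b_1=y_0$ and $u_2=u_3=0$, each of the following protocols solves Problem 1.

- For $S=1$, $R=1$: take $b_3=y_0$ and $b_2=y_0-\zeta(y_2-\zeta b_2)$.
- For $S=-1$, $R=1$: take $b_2=-y_0$ and $b_3=-y_0-\zeta(y_3-\zeta b_3)$.

Now let $S=\mathrm{diag}(1,-1)$ and $R=[1\ \ 1]$. Condition ii) forces $z-1$ to divide $\mu_2$ and $z+1$ to divide $\mu_3$. By i), the response of agent 2 must then use $b_2$, which gives $2\prec3$. The response of agent 3 must use $b_3$, which gives $3\prec2$. Hence Problem 1 has no solution.

## V. Conclusions

We have characterized when noise-free data allow one distributed LTI protocol to synchronize all consistent networks of coupled agents. The unexplored directions of the agents must excite one another acyclically, and each agent's model error must be rejected at the exosystem modes that reach it. The interaction of these requirements makes the problem NP-complete, while the setting without output feedback remains tractable.

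The results assume measured states and physical coupling only along communication edges. They make no claim about noisy data, or about time-varying or adaptive protocols.

## Appendix

For a polynomial matrix $M$ of rank $r$, let $\gamma(M)$ be the monic greatest common divisor of its minors of order $r$, with $\gamma(0)=1$. The first lemma is a standard consequence of the Smith form.

**Lemma 9.** The equation $M(\zeta)F=B$ has a rational solution iff $M$ and $[M\ \ B]$ have the same rank. In that case $\rho=\gamma(M)/\gamma([M\ \ B])$ is a polynomial. Every solution has a pole at each zero of $\rho$, and some solution has no other finite pole. For rational coefficients, solvability over $\mathcal S$ is decidable in polynomial time.

*Proof.* The rank criterion is linear algebra. Unimodular transformations preserve $\gamma$ and finite poles. We may therefore assume that $M=\mathrm{diag}(D,0)$ and $B=\mathrm{col}(B_0,0)$, with $D$ nonsingular and $B_0$ polynomial.

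The solutions have upper block $F_0=D^{-1}B_0$ and an arbitrary lower block. Up to sign, the maximal minors of $[D\ \ B_0]$ are $\det D$ times the minors of $F_0$ of all orders, including the empty minor $1$. So $\rho$ is the least common denominator of the minors of $F_0$, and its zeros are exactly the finite poles of $F_0$.

The Smith form over $\mathbb Q[\zeta]$ is computable in polynomial time [20]. The Schur–Cohn test then decides whether $\rho$ has a zero in $|\zeta|\le1$. ∎

**Lemma 10.** For rational data and a fixed order, the existence of divisors satisfying i) and ii) is decidable in polynomial time.

*Proof.* Given $(\mu_i)_{i\succ j}$, call a monic real divisor $\nu$ of $\mu$ *feasible* if i) holds for $j$ with $\mu_j=\nu$. Feasibility is preserved when $\nu$ is replaced by a divisor, or the $\mu_i$ by multiples. Feasibility of $\nu=1$ does not depend on the $\mu_i$. If it fails for some $j$, reject the order.

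Suppose that coprime $\nu',\nu''$ are feasible, with responses $\mathbf T',\mathbf T''$. Choose $f\in\mathbb R[\zeta]$ with $f\equiv1$ modulo $\tilde\nu'$ and $f\equiv0$ modulo $\tilde\nu''$. The response $f\mathbf T'+(1-f)\mathbf T''$ shows that $\nu'\nu''$ is feasible. Feasible divisors are thus closed under least common multiples, and there is a largest one.

Proceeding from the last agent to the first, let $\mu_j^*$ be the largest feasible divisor given $(\mu_i^*)_{i\succ j}$. By induction, every tuple satisfying i) has $\mu_j$ dividing $\mu_j^*$. Condition ii) is preserved under passing to multiples. It therefore suffices to test ii) with $(\mu_j^*)$.

We show by the same induction that $\mu_j^*\in\mathbb Q[z]$. Let $\lambda$ be a root of $\mu_j^*$ of multiplicity $k$, and let $\varphi$ be its minimal polynomial over $\mathbb Q$. Then $\varphi^k$ divides $\mu$, and system (12) with $\mu_j=\varphi^k$ has rational coefficients.

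A response for $\mu_j^*$ gives a rational solution of this system. Its poles in $|\zeta|\le1$ lie among the roots of $\tilde\varphi$ other than $1/\lambda$. By Lemma 9, the same is true of the zeros of $\rho$ in that disc. Since $\rho\in\mathbb Q[\zeta]$, $\rho(1/\lambda)\ne0$ and $\tilde\varphi$ is irreducible, $\rho$ has no zero in the disc. Hence $\varphi^k$ is feasible and divides $\mu_j^*$. This holds for every root $\lambda$, so conjugate roots have equal multiplicities and $\mu_j^*$ is rational.

To compute $\mu_j^*$, factor $\mu$ over $\mathbb Q$, which takes polynomial time [21], and test each prime power dividing it by Lemma 9. Rational monic divisors of $\mu$ have polynomial bit size. The final test ii) is a rational linear system. ∎
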